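# Homomorphic Sensing: Nonlinear Maps and Infinite Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphic sensing asks whether a signal $x$ is determined by $T(Ax)$, where the matrix $A$ is known and $T$ is an unknown member of a given family. Peng, Wang and Tsakiris gave sufficient conditions for $k$-sparse signals, a generic $A$, and a *finite* family of *linear* maps. We remove both restrictions on the family and give conditions that are necessary as well as sufficient. The family may be any semialgebraic, or more generally o-minimal, family of maps. We also determine the exact codimension of the set of matrices for which uniqueness fails. As a consequence, unlabeled sensing through an unknown polynomial response of degree at most $D$ needs exactly $2k+2D-1$ generic measurements. We also obtain the exact threshold for sparse recovery modulo any compact group, in ambient dimension at least $2k$.

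## 1. Introduction

Compressed sensing starts from a count: $2k$ generic linear measurements determine every $k$-sparse vector of $\mathbb R^n$. Unlabeled sensing has a similar count. If $A\in\mathbb R^{m\times n}$ is generic and $m\ge 2n$, every $x$ is determined by the unordered entries of $Ax$ (Unnikrishnan et al., 2018).

*Homomorphic sensing* (Tsakiris, 2018; Tsakiris & Peng, 2019) places such results in one model,

$$y=T(Ax),\qquad T\in\mathcal T \text{ unknown},\tag{1}$$

with $\mathcal T$ a finite set of $r\times m$ matrices. Let $\mathcal U_{T_1,T_2}$ be the set of $u\in\mathbb C^m$ for which $T_1u$ and $T_2u$ are linearly dependent but unequal. The main theorem of Peng et al. (2021) says that, for generic $A$, (1) determines every $k$-sparse $x$ if

$$\operatorname{rank}T\ge 2k\quad\text{and}\quad \dim\mathcal U_{T_1,T_2}\le m-k\qquad\text{for all }T,T_1,T_2\in\mathcal T.\tag{2}$$

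Three strands of earlier work bear on extending this theorem.

**Applications.** Permutations, deletions and sign changes form finite sets of linear maps, but many other distortions do not. An uncalibrated sensor applies an unknown nonlinear response. The second moment in cryo-electron microscopy determines a signal only up to a continuous group (Bendory et al., 2024).

**Theory.** Peng & Tsakiris (2021) proved a version of (2) for subspace arrangements and for recovery up to sign. They also showed that their dimension condition is necessary over $\mathbb C$. Dokmanić (2019) allowed countably many invertible diagonalizable maps. For a compact group $G\subset O(m)$, let $K$ be the codimension of its largest orbits. Bendory et al. (2024) proved that a generic linear translate of a $k$-dimensional semialgebraic set is identifiable up to sign when $K>2k$. These guarantees concern linear maps, and none comes with a full converse.

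**Geometry.** Proving sufficiency by counting dimensions in an incidence set is standard (Balan et al., 2006). Our converse has two relatives in complex algebraic geometry. One is the criterion for positive multidegrees of Castillo et al. (2020). The other is due to Coskun & Riedl (2022), and concerns an irreducible family of linear spaces that has codimension at least two in its Grassmannian. If the codimension drops by only one on passing to the containing spaces of the next dimension, the family consists of the spaces meeting a fixed variety. Over $\mathbb R$ we argue with tangent spaces instead, using the classical idea of focal points of a family of lines (see Mezzetti & Tommasi, 2001).

### 1.1. Contributions of this paper

**Nonlinear homomorphic sensing.** Theorem 1 characterizes generic uniqueness for every semialgebraic family $\mathcal T$, with no assumption of finiteness, linearity or continuity. Call $(u,v)$ a *collision* if $T_1(u)=T_2(v)$ for some $T_1,T_2\in\mathcal T$. A generic $A$ can avoid a set of collisions in three ways:

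- $u$ or $v$ lies in a small cone;
- the span of $u$ and $v$ meets a small cone;
- the collisions depend on few parameters.

We prove that there is no other way. The theorem covers sparse vectors, low-rank matrices, and all other semialgebraic cones of pure dimension.

**The exceptional matrices.** The same theorem gives the exact codimension of the set of matrices for which uniqueness fails.

**Sharp thresholds.** For linear families with $\omega$ effective parameters, the rank bound $2k$ in (2) becomes $2k+\omega$, and this is optimal (Corollary 1). The theorem of Peng et al. follows from the case $\omega=0$. We then treat unlabeled sensing with an unknown polynomial response (§3) and compact groups (§4).

## 2. Nonlinear homomorphic sensing

Let $\mathcal X\subset\mathbb R^n$ be a set of signals and $\mathcal T$ a nonempty family of maps $\mathbb R^m\to\mathbb R^r$. Some families lose the sign or scale of the signal, so we fix a group $\Lambda$ of tolerated scalars: $\{1\}$, $\{\pm1\}$, $\mathbb R_{>0}$ or $\mathbb R\setminus\{0\}$.

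**Definition 1.** A matrix $A\in\mathbb R^{m\times n}$ has the *unique recovery property* if, for all $T_1,T_2\in\mathcal T$ and $x_1,x_2\in\mathcal X$,

$$T_1(Ax_1)=T_2(Ax_2)\ \Rightarrow\ x_2\in\Lambda x_1.$$

We write $\mathcal B$ for the set of matrices without this property.

For $k$-sparse signals and $\Lambda=\{1\}$, this is the property $\ell_0^k(\mathcal T,A)$ of Peng et al. (2021). We fix the geometric language in §2.1, describe $\mathcal X$ in §2.2, derive constraints on $\mathcal T$ in §2.3, and prove the main theorem in §2.4. Throughout, $\langle\cdot\rangle$ denotes linear span and $a_+=\max\{a,0\}$.

### 2.1. Tame geometry

*Definable* means definable in a fixed o-minimal expansion of the real field. The reader may take it to mean semialgebraic; other choices allow, for example, the exponential function. We assume that $\mathcal T=\{T_\theta\}$ with $(\theta,u)\mapsto T_\theta(u)$ definable.

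A *manifold* is a definable embedded $C^1$ manifold. A *cone* is a nonempty definable set closed under multiplication by all real scalars. We set $\dim\varnothing=-\infty$. The following facts are standard (van den Dries, 1998; van den Dries & Miller, 1996).

- **(F1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable choice function.
- **(F2)** Closure preserves dimension, and the dimension of a finite union is the largest of the dimensions. If all nonempty fibers of a definable map have dimension at most (at least) $c$, then its domain has dimension at most (at least) $c$ plus that of its image.
- **(F3)** Every definable set is a finite disjoint union of manifolds. Given finitely many definable maps on a manifold, one can remove a definable subset of smaller dimension and split the rest into finitely many definable open pieces. On each piece the maps are $C^1$ of constant rank, and those with finitely many values are constant.
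- **(F4)** The image of a definable $C^1$ map on a manifold has dimension equal to the largest rank of its differential.

Thus $\mathcal B$ is definable. If $\operatorname{codim}\mathcal B\ge1$, we say that unique recovery holds for *generic* $A$. Then $\mathcal B$ has measure zero, and in the semialgebraic case it lies in a proper algebraic subvariety. Otherwise $\mathcal B$ contains a nonempty open set.

**Lemma 1.** *Let $P\subset\mathbb R^{n\times q}$ be a manifold of matrices of rank $q$, and let $M\subset\mathbb R^{m\times q}$ be a manifold. If $\xi\in P$ and $A\xi\in M$, then*

$$\operatorname{codim}\{A':A'P\cap M\ne\varnothing\}\le mq-\dim\big(T_{A\xi}M+A\,T_\xi P\big).$$

*Proof.* The map $(A',\xi')\mapsto A'\xi'$ is a submersion on $\mathbb R^{m\times n}\times P$. The preimage of $M$ is therefore a manifold, with tangent space $\{(\dot A,\dot\xi):\dot A\xi+A\dot\xi\in T_{A\xi}M\}$ at $(A,\xi)$. This space projects onto $\{\dot A:\dot A\xi\in T_{A\xi}M+AT_\xi P\}$. Since $\dot A\mapsto\dot A\xi$ is onto, (F4) gives the claim. □

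For cones $\Sigma\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, put

$$\mathcal B(\Sigma,Y)=\{A: Ax\in Y\text{ for some nonzero }x\in\Sigma\}.$$

**Lemma 2.** *If $\Sigma\ne\{0\}$, then $\operatorname{codim}\mathcal B(\Sigma,Y)=(m+1-\dim\Sigma-\dim Y)_+$.*

*Proof.* The lines in $\Sigma$ form a set of dimension $\dim\Sigma-1$. Each imposes a condition of codimension $m-\dim Y$ on $A$. This gives the lower bound.

For the upper bound, choose $x\ne0$ and $y$ in top-dimensional manifolds $P\subset\Sigma\setminus\{0\}$ and $M\subset Y$. The space $T_xP$ has a subspace of dimension $\dim\Sigma-1$ that does not contain $x$. We may set $Ax=y$ and prescribe $A$ freely on that subspace. Hence $T_yM+AT_xP$ can be given dimension at least $\min\{m,\dim Y+\dim\Sigma-1\}$. Apply Lemma 1. □

### 2.2. The structure of the signal set

We assume that $\mathcal X$ is a cone of *pure dimension* $k$. This means that the set $\mathcal X_{\rm reg}$ of points near which $\mathcal X$ is a $k$-dimensional manifold is dense in $\mathcal X$. Put

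$$N=\dim(\mathcal X+\mathcal X),\qquad\text{so that}\quad k\le N\le 2k.$$

For $k$-sparse vectors, $N=\min\{2k,n\}$. We assume $N\ge2$. This excludes only $\{0\}$ and a single line, which Lemma 2 alone handles.

**Lemma 3.** *There are linearly independent $x_1,x_2\in\mathcal X_{\rm reg}$ whose tangent spaces $V_1\ni x_1$ and $V_2\ni x_2$ satisfy $\dim(V_1+V_2)=N$. If $N>k$, one can also require $x_1\notin V_2$ and $x_2\notin V_1$. If $N=k$, then $\mathcal X\subset V_1=V_2$.*

*Proof.* Each regular point of a cone lies in its own tangent space. By density, (F2) and (F4), $N$ is the largest value of $\dim(V_1+V_2)$. This value is attained on an open set of pairs.

If $N=k$, all tangent spaces equal one subspace $V$. Then $\mathcal X_{\rm reg}$ is open in $V$, and $\mathcal X\subset V$. Since $k\ge2$, independent points exist.

If $N>k$, no neighborhood of $x_2$ in $\mathcal X$ lies in $V_1$, for otherwise $V_2=V_1$. Move $x_2$ slightly off $V_1$, and then move $x_1$ slightly off $V_2$. The resulting points are independent. □

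### 2.3. Conditions on the family $\mathcal T$

The family matters only through its collisions,

$$\mathcal C=\{(u,v)\in\mathbb R^m\times\mathbb R^m: T_1(u)=T_2(v)\text{ for some }T_1,T_2\in\mathcal T\}.$$

This set is definable and symmetric, and it contains the diagonal.

#### 2.3.1. Collinear collisions

The role of the sets $\mathcal U_{T_1,T_2}$ is played by the cone

$$\mathcal U=\mathbb R\cdot\{u:(u,\lambda u)\in\mathcal C\text{ for some }\lambda\in\mathbb R\setminus\Lambda\}.$$

**Proposition 1.** *A matrix violates Definition 1 on a linearly dependent pair if and only if it lies in $\mathcal B(\mathcal X,\mathcal U)$. Moreover, $\mathcal B(\mathcal X+\mathcal X,\{0\})\subset\mathcal B$.*

*Proof.* Up to order, a dependent violating pair is $(x,\lambda x)$ with $x\neq0$ and $\lambda\notin\Lambda$. Then $Ax\in\mathcal U$. Conversely, let $Ax\in\mathcal U$ with $0\ne x\in\mathcal X$. If $Ax=0$, then $(x,0)$ is violating. Otherwise a rescaling of $x$ gives a violating pair $(x,\lambda x)$.

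For the last claim, suppose $Ax_1=Ax_2$ with distinct $x_1,x_2\in\mathcal X$. If they are independent, they form a violating pair. If not, $x_1-x_2\in\mathcal X$ and $(x_1-x_2,0)$ is violating. □

#### 2.3.2. Independent collisions

Let $\mathcal C^\circ$ be the set of linearly independent pairs in $\mathcal C$. For any independent pair $z=(u,v)$, define

$$\pi(u,v)=\begin{cases}(\langle u\rangle,\langle v\rangle)&\text{if }N>k,\\ \langle u,v\rangle&\text{if }N=k.\end{cases}$$

The kernel $\Phi$ of the differential of $\pi$ at $z$ is $\langle u\rangle\oplus\langle v\rangle$ in the first case and $\langle u,v\rangle\oplus\langle u,v\rangle$ in the second. The fibers of $\pi$ have dimension $c=\dim\Phi\in\{2,4\}$.

To a subspace $L\subset\mathbb R^m\oplus\mathbb R^m$, with elements $(a,b)$, we attach four ranks:

$$\begin{aligned}
d&=\dim\,(L+\Phi)/\Phi,\\
d_1&=\operatorname{rank}\big(L\to\mathbb R^m/\langle u\rangle,\ (a,b)\mapsto a\big),\\
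d_2&=\operatorname{rank}\big(L\to\mathbb R^m/\langle v\rangle,\ (a,b)\mapsto b\big),\\
f&=\min_{(\alpha,\beta)\in\mathbb R^2\setminus 0}\operatorname{rank}\big(L\to\mathbb R^m/\langle u,v\rangle,\ (a,b)\mapsto\alpha a+\beta b\big).
\end{aligned}$$

The *defect* of $L$ at $z$ is

$$\delta(z,L)=\max\{0,\ 2(m-k)-d,\ m-k-d_1,\ m-k-d_2,\ m-N-f\}.\tag{3}$$

A single collision of small defect already forces $\mathcal B$ to be large.

**Proposition 2.** *If $M\subset\mathcal C^\circ$ is a manifold and $z\in M$, then $\operatorname{codim}\mathcal B\le\delta(z,T_zM)$.*

The proof is in Appendix A.

**Remark 1.** (a) One may replace $T_zM$ by the image of the differential of a definable $C^1$ map into $\mathcal C^\circ$. To see this, restrict the map to a small submanifold complementary to the kernel of the differential.

(b) The last term of (3) can be omitted if $N=2k$ or $N=2$. Indeed, each map defining $f$ extends to a surjection from $\mathbb R^{2m}$ that kills $\Phi$. Hence $m-2-f\le 2m-c-d$, which in both cases gives $m-N-f\le2(m-k)-d$.

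#### 2.3.3. Three constraints

For $\mathcal D\subset\mathcal C^\circ$ and cones $Y,Z\subset\mathbb R^m$, let

$$\mathcal D[Y,Z]=\{(u,v)\in\mathcal D:\ u\notin Y,\ v\notin Y,\ \langle u,v\rangle\cap Z=\{0\}\}.$$

For an integer $t\ge1$, consider the following.

**The Endpoint Constraint**
$$\dim Y\le m-k+1-t.\tag{4}$$

**The Secant Constraint**
$$\dim Z\le m-N+1-t.\tag{5}$$

**The Pair Constraint**
$$\dim\pi\big(\mathcal C^\circ[Y,Z]\big)\le 2(m-k)-t.\tag{6}$$

Fix any partition of $\mathcal C^\circ$ into finitely many manifolds. Let $\delta_*$ be the least value of $\delta(z,T_zM)$ over its members $M$ and points $z\in M$, with $\delta_*=\infty$ if $\mathcal C^\circ=\varnothing$. The next result, proved in Appendix B, turns a pointwise bound on the defect into fixed cones.

**Proposition 3.** *If $1\le t\le\min\{m-N+1,\delta_*\}$, there are cones $Y,Z$ satisfying (4)–(6).*

### 2.4. Unique recovery in nonlinear homomorphic sensing

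**Theorem 1.** *Let $\mathcal T$ be any nonempty definable family of maps. Let $\mathcal X$ be a cone of pure dimension $k$ with $N=\dim(\mathcal X+\mathcal X)\ge2$. For every integer $t\ge1$, the following are equivalent.*

*i) $\operatorname{codim}\mathcal B\ge t$.*

*ii) There are cones $Y\supset\mathcal U$ and $Z$ satisfying (4), (5) and (6).*

*In particular, unique recovery holds for generic $A$ if and only if there are cones $Y\supset\mathcal U$ and $Z$ with*

$$\dim Y\le m-k,\qquad\dim Z\le m-N,\qquad\dim\pi(\mathcal C^\circ[Y,Z])<2(m-k).$$

*Moreover,*

$$\operatorname{codim}\mathcal B=\big(\min\{\,m-N+1,\ \ m-k+1-\dim\mathcal U,\ \ \delta_*\}\big)_+.\tag{7}$$

*Proof.* Let $t_*$ be the right-hand side of (7). Propositions 1 and 2 and Lemma 2 give $\operatorname{codim}\mathcal B\le t_*$. If $1\le t\le t_*$, Proposition 3 supplies cones $Y,Z$. Replacing $Y$ by $Y\cup\mathcal U$ then gives ii). All claims will therefore follow once we show that ii) implies i).

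Assume ii). Let $A\in\mathcal B$ have the violating pair $(x_1,x_2)$. If the pair is dependent, then $A\in\mathcal B(\mathcal X,Y)$ by Proposition 1. If it is independent, one of three cases occurs.

1. Some $Ax_i$ lies in $Y$. Then $A\in\mathcal B(\mathcal X,Y)$.
2. The vectors $Ax_1,Ax_2$ are dependent, or their span contains a nonzero point of $Z$. Then $A\in\mathcal B(\mathcal X+\mathcal X,Z)$.
3. The pair $(Ax_1,Ax_2)$ lies in $\widehat{\mathcal C}=\pi^{-1}\big(\pi(\mathcal C^\circ[Y,Z])\big)$.

The sets in cases 1 and 2 have codimension at least $t$, by Lemma 2, (4) and (5).

In case 3, (6) gives $\dim\widehat{\mathcal C}\le2(m-k)-t+c$. For a fixed independent pair, $A\mapsto(Ax_1,Ax_2)$ is a linear surjection. So the condition on $A$ has codimension at least $2k-c+t$. The condition depends only on $\pi(x_1,x_2)$, which ranges over a set of dimension at most $2k-c$. Indeed, this set consists of pairs of lines in $\mathcal X$ if $N>k$, and of planes in a $k$-dimensional space if $N=k$ (Lemma 3). By (F2), the matrices in case 3 also have codimension at least $t$. □

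Thus the codimension depends on the signal set only through $k$ and $N$. The next example shows why a plain parameter count cannot replace the theorem.

**Example 1.** Let $\mathcal T$ be the translations by a subspace $W$ of dimension $s\ge1$. Take $\mathcal X=\mathbb R^n$, $n\ge3$ and $m=n+s$. Then $\pi(\mathcal C^\circ)$ is the set of planes meeting $W$ nontrivially. Its dimension is $m+s-3\ge2(m-n)$, so the count predicts failure. Yet unique recovery holds for generic $A$, as $Y=Z=W$ certifies.

We now return to linear maps. For a definable $\mathcal T\subset\mathbb R^{r\times m}$, let $\rho$ be the least rank of its members. Let $\omega$ be the dimension of the set of subspaces $\ker[\,T_1\ \ {-T_2}\,]$, $T_1,T_2\in\mathcal T$. Then $\omega\le2\dim\mathcal T$.

**Corollary 1.** *For a definable family of linear maps,*

$$\operatorname{codim}\mathcal B\ge\min\{\rho-2k-\omega+1,\ m-k+1-\dim\mathcal U\}.$$

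*In particular, unique recovery holds for generic $A$ if $\rho\ge2k+\omega$ and $\dim\mathcal U\le m-k$. The bound $2k+\omega$ cannot be lowered for any $k$ and $\omega$.*

*Proof.* We have $\dim\mathcal C\le2m-\rho+\omega$. Since $\mathcal C^\circ$ is invariant under nonzero scaling, $\dim\pi(\mathcal C^\circ)\le2m-\rho+\omega-1$. Apply Theorem 1 with $Y=\mathcal U$ and $Z=\{0\}$. Constraint (5) holds because $\rho\le m$ and $N\le2k$.

For sharpness, take $N=2k$, $m=2k+\omega-1$ and $W=\mathbb R^\omega\times\{0\}\subset\mathbb R^m$. Let $\mathcal T$ be the group of unipotent maps $u\mapsto u+u_mw$, $w\in W$. It has $\rho=m$, $\mathcal U=\{0\}$, and the prescribed $\omega$.

If $\omega=0$, then $m<N$ and (7) gives codimension zero. Otherwise, the independent pairs with $u_m\ne0$ and $v-u\in W$ form a manifold in $\mathcal C^\circ$. It has $d=m+\omega-1=2(m-k)$ and $d_1=d_2=m-1$. Its defect is zero by Remark 1(b). □

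Suppose $\mathcal T$ is finite and satisfies (2). Then $\omega=0$. If $T_1u=\lambda T_2u$ with $\lambda\neq1$, then $u\in\mathcal U_{T_1,T_2}\cup\ker T_2$, so $\dim\mathcal U\le m-k$. Corollary 1 therefore contains the theorem of Peng et al. (2021).

## 3. Unlabeled sensing with an unknown response

Suppose that the measurements are shuffled and that the sensors share an unknown response:

$$y=\Pi\,\varphi(Ax).\tag{8}$$

Here $\Pi$ is an unknown permutation, and $\varphi$ is an unknown nonconstant polynomial of degree at most $D$, applied entrywise. The scale of $x$ is absorbed by $\varphi$, so we take $\Lambda=\mathbb R\setminus\{0\}$.

**Theorem 2.** *For the model (8) and every $\mathcal X$ as in Theorem 1,*

$$\operatorname{codim}\mathcal B=(m-2k-2D+2)_+.$$

*Thus a generic $A$ determines every signal up to scale if and only if $m\ge2k+2D-1$.*

*Proof.* Put $t=m-2k-2D+2$.

*Lower bound.* Assume $t\ge1$. A collision satisfies $\varphi(u_{\sigma(i)})=\psi(v_i)$ for all $i$, for some permutation $\sigma$ and responses $\varphi,\psi$. Up to a scalar, the polynomial $\varphi(s)-\psi(s')$ has $2D$ parameters. Once it and $\sigma$ are fixed, each $u$ allows finitely many $v$. Hence $\dim\mathcal C\le m+2D$.

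The set $\mathcal C^\circ$ is invariant under separate nonzero scalings of $u$ and $v$. So $\dim\pi(\mathcal C^\circ)\le m+2D-2=2(m-k)-t$. If $(u,0)\in\mathcal C$, then $u$ has at most $D$ distinct entries, so $\dim\mathcal U\le D$. Theorem 1 now applies with $Y=\mathcal U$ and $Z=\{0\}$.

*Upper bound.* By (7) we may assume $m\ge2$. We exhibit a collision of defect at most $t_+$.

Let $\ell=\min\{2,(m-2D)_+\}$. Choose positive numbers $s_i$, indexed modulo $m$, with $s_1=\dots=s_{\ell+1}$ and no other coincidences. They take $m-\ell\ge\min\{m,2D\}\ge2$ distinct values. Set

$$u_i=s_{i-1},\qquad v_i=s_i^D.$$

These positive vectors attain their maxima on different sets of indices, so they are independent.

They solve $\varphi(u_{i+1})=\psi(v_i)$ for $\varphi(s)=s^D$ and $\psi(s)=s$. Nearby, these equations define $v$ as a semialgebraic $C^1$ function of $(u,\varphi,\psi)$. The differential of $(u,\varphi,\psi)\mapsto(u,v)$ has image

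$$L=\{(a,b):b-Ha\in W\},\qquad (Ha)_i=Ds_i^{D-1}a_{i+1}.$$

Here $W$ is spanned by the vectors $(s_i^\nu)_i$ for the $2D$ exponents $\nu\in\{0,1,\dots,D\}\cup\{D,2D,\dots,D^2\}$. By Descartes' rule of signs, $\dim W=\min\{m,2D\}$.

If $N>k$, then $d\ge\dim L-2=m+\min\{m,2D\}-2$. Hence $2(m-k)-d\le\max\{2-2k,t\}\le t_+$.

If $N=k$, then $k\ge2$, and $\Phi$ contains $(0,u)$ and $(v,0)$. Hence

$$\dim(L+\Phi)\ge m+\dim(W+\langle u,Hv\rangle).$$

When $\ell\ge1$, the functional $w\mapsto w_1-w_2$ kills $W$ but not $u$. When $\ell=2$, the functional $w\mapsto w_3-w_2$ kills $W$ and $u$ but not $Hv$. Therefore $d\ge m+\min\{m,2D+2\}-4$, and $2(m-k)-d\le\max\{4-2k,t\}\le t_+$.

Since $H$ is invertible, $d_1=d_2=m-1$. A kernel vector of $\alpha I+\beta H$, with $(\alpha,\beta)\ne0$, is determined by one entry. So this matrix has rank at least $m-1$, and $f\ge m-3$. The last term of (3) is thus nonpositive if $N\ge3$, and it can be omitted if $N=2$. Proposition 2 and Remark 1(a) finish the proof. □

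## 4. A broader picture

Phase retrieval and recovery from second moments both observe $Ax$ up to a compact group. Let $\mathcal T=G$ be a closed subgroup of $O(m)$; such a group is a real algebraic set. Put $K=m-\max_u\dim Gu$ and $\Lambda=\{\pm1\}$.

**Theorem 3.** *We have $\operatorname{codim}\mathcal B\ge(K-2k+1)_+$, with equality if $N=2k$. In particular, for every compact $G$ and $n\ge2k$, a generic $A$ determines all $k$-sparse vectors up to sign if and only if $K\ge2k$.*

*Proof.* Here $\mathcal C=\{(u,gu):u\in\mathbb R^m,\ g\in G\}$ has dimension at most $2m-K$ and is invariant under scaling. So $\dim\pi(\mathcal C^\circ)\le2m-K-1$. Since $G$ preserves norms, $\mathcal U=\{0\}$. Theorem 1 with $Y=Z=\{0\}$ gives the lower bound.

Now let $N=2k$. If $G\subset\{\pm I\}$, then $K=m$ and (7) gives equality. Otherwise choose $g\in G\setminus\{\pm I\}$. Choose a vector $u$ that is not an eigenvector of $g$ and has an orbit of maximal dimension; both conditions hold on dense open sets. Put $v=gu$.

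The differential of $(u',g')\mapsto(u',g'u')$ at $(u,g)$ has image

$$L=\{(a,\ ga+g\xi u):a\in\mathbb R^m,\ \xi\in\operatorname{Lie}G\},$$

of dimension $2m-K$. Every $(a,b)\in L$ satisfies $u^\top a=v^\top b$, so $L\cap\Phi=\langle(u,v)\rangle$. Thus $d=2m-K-1$, while $d_1=d_2=m-1$. Proposition 2 and Remark 1 give $\operatorname{codim}\mathcal B\le(K-2k+1)_+$. □

For cones, this lowers the condition $K>2k$ of Bendory et al. (2024) to $K\ge 2k$. When $N=2k$, no group admits a further improvement.

For example, the power spectrum on $\mathbb R^m$ has $K=\lfloor m/2\rfloor+1$. For $m\ge2k$, it determines up to sign all vectors that are $k$-sparse in a generic basis exactly when $m\ge4k-2$. Bendory et al. obtain $m\ge4k$. They also quote the value $4k-3$ from earlier work. For $k\ge2$, Theorem 3 shows that this value cannot suffice if signals with different supports must be told apart.

## 5. Discussion and future work

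Theorem 1 reduces generic uniqueness under any definable family to the dimension of $\mathcal U$ and four ranks on the tangent spaces of the collision set. When the criterion fails, uniqueness fails on an open set of matrices, hence with positive probability for Gaussian $A$. Other matrices may still succeed, and the least $m$ for which some matrix works is a separate question. Signal sets that are not cones, structured matrices $A$, and stability under noise for nonlinear families are not treated here.

## Appendix A. Proof of Proposition 2

The following lemma is a real, quantitative extension of Lemma 5 of Tsakiris (2018), which finds a subspace independent of its image under an endomorphism. The *corank* of a map into $E$ is the codimension of its image.

**Lemma 4.** *Let $S_1,S_2:\mathbb R^m\to E$ be linear maps with $\operatorname{im}S_1+\operatorname{im}S_2=E$. Let $e=\dim E$, let $\kappa_i$ be the corank of $S_i$, and let $\kappa$ be the largest corank of $\alpha S_1+\beta S_2$ over real $(\alpha,\beta)\ne0$. Suppose that integers $j,h_1,h_2,\delta\ge0$ satisfy*

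$$\begin{aligned}e&\le2j+h_1+h_2+\delta,&\kappa&\le j+h_1+h_2+\delta,\\ \kappa_1&\le j+h_2+\delta,&\kappa_2&\le j+h_1+\delta.\end{aligned}\tag{9}$$

*Then there are subspaces $W,W_1,W_2\subset\mathbb R^m$, of dimensions at most $j,h_1,h_2$, such that $S_1(W+W_1)+S_2(W+W_2)$ has codimension at most $\delta$ in $E$.*

*Proof.* We induct on $s=j+h_1+h_2$. There is nothing to prove if $e\le\delta$, which covers $s=0$. So let $e,s\ge1$.

For $\lambda\in\mathbb P^1(\mathbb R)$, let $S_\lambda$ be the corresponding combination of $S_1,S_2$, and put

$$F_\lambda=\{w:S_1w,\,S_2w\in\operatorname{im}S_\lambda\}.$$

For every $\mu\ne\lambda$, the map $S_\mu$ induces a surjection $\mathbb R^m\to E/\operatorname{im}S_\lambda$ with kernel $F_\lambda$. So the codimension of $F_\lambda$ is the corank of $S_\lambda$. By (F2), the union $F$ of those $F_\lambda$ with codimension at least two has dimension less than $m$.

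In each case below we choose one vector $w\notin F$ and pass to a quotient $E'$. Its invariants are marked by primes.

*Case 1: $h_1\ge1$.* (The case $h_2\ge1$ is symmetric.) If $S_1=0$, then $e=\kappa=\kappa_1$ and $\kappa_2=0$, so (9) already holds with $h_1-1$.

Otherwise choose $w\notin F$ with $S_1w\ne0$, and also with $S_1w\notin\operatorname{im}S_2$ if $\kappa_2\ge1$. Put $E'=E/\langle S_1w\rangle$. Then

$$e'=e-1,\quad\kappa_1'=\kappa_1,\quad\kappa_2'=(\kappa_2-1)_+,\quad\kappa'\le\max\{\kappa_1,\kappa-1,1\}.$$

If $s=1$, then $e'\le\delta$ and $W_1=\langle w\rangle$ works. If $s\ge2$, then (9) holds for $E'$ with $h_1-1$. Apply the induction hypothesis and add $w$ to $W_1$.

*Case 2: $h_1=h_2=0$.* Choose $w\notin F$ in the dense open set where $\dim\langle S_1w,S_2w\rangle$ is maximal. Put $E'=E/\langle S_1w,S_2w\rangle$. Then $\kappa'\le\max\{\kappa-1,1\}$. We claim that

$$e'\le2(j-1)+\delta.\tag{10}$$

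This is clear if the span has dimension two. Otherwise $e'=e-1$. Change the basis of the pencil to $S,S'$ with $Sw\ne0$ and $S'w=0$. By maximality, $Sx\wedge S'x=0$ for all $x$. Polarizing gives $Sw\wedge S'x=0$, so $\operatorname{im}S'\subset\langle Sw\rangle$.

If $S'=0$, then $e=\kappa\le j+\delta$, and (10) follows. If $S'\ne0$, then $Sx\in\langle Sw\rangle$ for all $x\notin\ker S'$, hence for all $x$. Then $e=1$, and (10) follows again.

If $j=1$, (10) shows that $W=\langle w\rangle$ works. If $j\ge2$, then (9) holds for $E'$ with $j-1$. Apply the induction hypothesis and add $w$ to $W$. □

*Proof of Proposition 2.* Write $z=(u,v)$, $L=T_zM$ and $\delta=\delta(z,L)$. Put $E=\mathbb R^{2m}/(L+\Phi)$, so that $e=2m-c-d$. Let $S_1w$ and $S_2w$ be the classes of $(w,0)$ and $(0,w)$.

The surjection $(a,b)\mapsto\alpha a+\beta b$ has kernel $\{(\beta w,-\alpha w):w\in\mathbb R^m\}$. Hence

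$$\operatorname{corank}(\beta S_1-\alpha S_2)=m-\dim\{\alpha a+\beta b:(a,b)\in L+\Phi\}.\tag{11}$$

Take $x_1,x_2,V_1,V_2$ from Lemma 3.

*Suppose $N>k$.* Set $j=2k-N$ and $h_1=h_2=h=N-k-1$. Then $j+h=k-1$ and $j+2h=N-2$. By (3) and (11),

$$e\le2k-2+\delta,\qquad\kappa_1=m-1-d_2\le k-1+\delta,\qquad\kappa_2=m-1-d_1\le k-1+\delta.$$

For $\alpha\beta\ne0$, the corank (11) is at most $m-2-f\le N-2+\delta$. Since $k-1\le N-2$, all of (9) holds. Let $W,W_1,W_2$ be given by Lemma 4.

The space $V_1\cap V_2$ has dimension $j$ and contains neither $x_i$. Extend a basis of it to a basis of $V_i$ by adding $x_i$ and $h$ further vectors. Together these vectors form a basis of $V_1+V_2$. We can therefore choose $A$ with

$$Ax_1=u,\quad Ax_2=v,\quad AV_1=\langle u\rangle+W+W_1,\quad AV_2=\langle v\rangle+W+W_2.$$

*Suppose $N=k$.* Set $j=k-2$ and $h_1=h_2=0$. Then $e\le2j+\delta$ and $\kappa=m-2-f\le j+\delta$, so (9) holds. With $W$ from Lemma 4, choose $A$ such that $Ax_1=u$, $Ax_2=v$ and $AV_1=AV_2=\langle u,v\rangle+W$.

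In both cases $AV_1\oplus AV_2$ contains $\Phi$, and its image in $E$ has codimension at most $\delta$. So $L+(AV_1\oplus AV_2)$ has codimension at most $\delta$ in $\mathbb R^{2m}$.

Apply Lemma 1 to the manifold $P$ of independent pairs in $\mathcal X_{\rm reg}\times\mathcal X_{\rm reg}$. Every matrix that sends a point of $P$ into $M$ belongs to $\mathcal B$. Hence $\operatorname{codim}\mathcal B\le\delta$. □

## Appendix B. Proof of Proposition 3

Call a definable set $\mathcal D\subset\mathcal C^\circ$ *covered* if some cones $Y,Z$ satisfy (4), (5) and $\dim\pi(\mathcal D[Y,Z])\le2(m-k)-t$. Since $t\le m-N+1$, the cone $\{0\}$ is admissible for both $Y$ and $Z$, and we use it unless stated otherwise. A finite union of covered sets is covered, by taking unions of the cones.

It suffices to show that a manifold $M\subset\mathcal C^\circ$ is covered whenever $\delta(z,T_zM)\ge t$ for all $z\in M$. We induct on $\dim M$.

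Passing to a submanifold can only lower the four ranks, so it preserves this hypothesis. By (F3) and induction, every definable subset of $M$ of smaller dimension is covered. We may therefore discard such subsets and treat finitely many open pieces separately. In particular, we may assume that $d,d_1,d_2,f$ are constant on $M$. Since $t\ge1$, one of three cases holds.

*Case 1: $d\le2(m-k)-t$.* By (F4), $\dim\pi(M)=d$, so $M$ is covered.

*Case 2: $d_i\le m-k-t$ for some $i$.* Let $Y$ be the cone generated by the $i$-th components of the pairs in $M$. By (F4) it has dimension $d_i+1$, so it satisfies (4). Also $M[Y,\{0\}]=\varnothing$.

*Case 3: $f\le m-N-t$.* By (F1), choose definably a pair $(\alpha(z),\beta(z))\ne0$ attaining the minimum that defines $f$. For $z=(u,v)$, define the focal point

$$p(z)=\alpha(z)u+\beta(z)v\ne0.$$

By (F3), we may assume that $\alpha,\beta$ are $C^1$ and that the induced map $[p]:M\to\mathbb P^{m-1}$ has constant rank $q$.

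The space $Q_z=\operatorname{im}dp_z+\langle p(z)\rangle$ has dimension $q+1$. By the product rule,

$$dp_z(a,b)\equiv\alpha(z)a+\beta(z)b\pmod{\langle u,v\rangle}.$$

So the image of $Q_z$ in $\mathbb R^m/\langle u,v\rangle$ has dimension $f$. The intersection $Q_z\cap\langle u,v\rangle$ contains $p(z)$, and thus has dimension one or two. Consequently either $q=f$, or $q=f+1$ and $\langle u,v\rangle\subset Q_z$ for all $z$.

If $q=f$, take $Z=\mathbb R\cdot p(M)$. It has dimension $f+1$, so it satisfies (5). Also $M[\{0\},Z]=\varnothing$.

If $q=f+1$, partition the $q$-dimensional set $[p](M)$ into manifolds. Using (F3) again, we may assume that $[p]$ maps $M$ into one of them, $\Gamma$. Since $[p]$ has rank $q$, we have $\dim\Gamma=q$ and $[p]$ is a submersion into $\Gamma$. The inclusion $\langle u,v\rangle\subset Q_z$ now says that the projective line through $[u]$ and $[v]$ is tangent to $\Gamma$ at $[p(z)]$.

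The tangent lines of $\Gamma$ form a definable set of dimension at most $q+(q-1)=2f+1$. Choosing two points on a line adds two dimensions. Hence $\dim\pi(M)$ is at most $2f+1$ if $N=k$, and at most $2f+3$ if $N>k$. In either case,

$$\dim\pi(M)\le2f+1+2(N-k)\le2(m-k)-2t+1\le2(m-k)-t.$$

So $M$ is covered. □

## References

Balan, R., Casazza, P., and Edidin, D. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20(3):345–356, 2006.

Bendory, T., Dym, N., Edidin, D., and Suresh, A. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354, 2024.

Castillo, F., Cid-Ruiz, Y., Li, B., Montaño, J., and Zhang, N. When are multidegrees positive? *Advances in Mathematics*, 374, 2020.

Coskun, I. and Riedl, E. Clustered families and applications to Lang-type conjectures. *Proceedings of the London Mathematical Society*, 2022. arXiv:2010.11301.

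Dokmanić, I. Permutations unlabeled beyond sampling unknown. *IEEE Signal Processing Letters*, 26(6):823–827, 2019.

Mezzetti, E. and Tommasi, O. On projective varieties of dimension $n+k$ covered by $k$-spaces. arXiv:math/0111319, 2001.

Peng, L. and Tsakiris, M. C. Homomorphic sensing of subspace arrangements. *Applied and Computational Harmonic Analysis*, 2021. arXiv:2006.05158.

Peng, L., Wang, B., and Tsakiris, M. C. Homomorphic sensing: Sparsity and noise. In *International Conference on Machine Learning*, 2021.

Tsakiris, M. C. Determinantal conditions for homomorphic sensing. arXiv:1812.07966, 2018 (revised version).

Tsakiris, M. C. and Peng, L. Homomorphic sensing. In *International Conference on Machine Learning*, 2019.

Unnikrishnan, J., Haghighatshoar, S., and Vetterli, M. Unlabeled sensing with random linear measurements. *IEEE Transactions on Information Theory*, 64(5):3237–3253, 2018.

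van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.
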